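# An Entropy Bound for Non-Smooth Decentralized Optimization with Unequal Lipschitz Constants over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-smooth convex and convex-concave problems can be solved over a time-varying network with condition number $\chi$ in $O(\chi MR/\varepsilon)$ communication rounds. Here $R$ bounds the norm of a solution and $M$ is the largest of the local Lipschitz constants $M_1,\dots,M_n$. We determine how far $M$ can be lowered. Let $\bar M$ be the mean of the constants, and let $\mathrm{KL}$ be the relative entropy of their normalized profile with respect to the uniform distribution.

For sufficiently small $\varepsilon$, we give a stochastic gossip method that uses $O(\chi\bar M(1+\mathrm{KL})R/\varepsilon)$ rounds, with $O(\log\log n)$ vectors per message. We prove a matching lower bound for each individual profile in which no node holds more than half of $\sum_iM_i$, provided that $\chi\ge2$ and $n\ge\max\{16\chi,\chi^2\}$. The lower bound holds in high dimension for all randomized algorithms with a bounded number of oracle calls, even with unrestricted messages. In particular, $M$ cannot be replaced by $\bar M$. Both bounds extend to strongly monotone problems.

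## 1 Introduction

In decentralized optimization, $n$ nodes minimize an average of local functions, or find its saddle point, by exchanging messages with their neighbors. The local functions often have very different scales. In empirical risk minimization, for example, the Lipschitz constant of a node is proportional to the amount of data that it stores.

For non-smooth convex problems over time-varying networks, Kovalev et al. (2024) proved that $\Theta(\chi MR/\varepsilon)$ rounds are necessary and sufficient for linear-span methods. Divilkovskiy and Gasnikov (2026) extended the upper bound to stochastic oracles and saddle point problems. Both papers use one constant $M$ for all nodes, and the lower bound uses local functions of equal scale. For static networks, Scaman et al. (2018) obtained an optimal rate in terms of the quadratic mean of the local constants. These results do not determine the complexity for a given profile $(M_1,\dots,M_n)$.

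The closest lower bounds concern smooth strongly convex problems. Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) showed, for static and time-varying networks respectively, that passing from local to global condition numbers costs a logarithmic factor. The latter construction splits one hard function between two distant groups of nodes. It applies to linear-span methods, and its authors leave the corresponding time-varying upper bound open.

In this paper we obtain matching bounds for individual profiles in the non-smooth setting. A node with constant $M_i\ge\bar M$ contributes in proportion to $M_i(1+\log(M_i/\bar M))$, and these contributions add up. To prove this, we place hard functions of many scales on the same coordinates and show that the scales cannot accelerate one another. Table 1 summarizes the results.

**Table 1.** Rounds over time-varying networks in the monotone case, in units of $\chi R/\varepsilon$, for small $\varepsilon$.

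| Source | Upper bound | Lower bound | Scope of the lower bound |
|---|---|---|---|
| Kovalev et al. (2024); Divilkovskiy and Gasnikov (2026) | $\max_iM_i$ | $\max_iM_i$ | Equal constants; linear-span methods |
| This paper | $\bar M(1+\mathrm{KL})$ | $\bar M(1+\mathrm{KL})$ | Every balanced profile; randomized algorithms; $\chi\ge2$, $n\ge\max\{16\chi,\chi^2\}$ |

## 2 Problem statement

For $n\ge2$ and $r\ge0$, we consider

$$\min_{x\in\mathbb R^d}\Big[p(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac r2\|x\|^2\Big],\tag{1}$$

$$\min_{\xi\in\mathbb R^{d_\xi}}\max_{\zeta\in\mathbb R^{d_\zeta}}\Big[p(\xi,\zeta)=\frac1n\sum_{i=1}^nf_i(\xi,\zeta)+\frac r2\|\xi\|^2-\frac r2\|\zeta\|^2\Big].\tag{2}$$

We write $x=(\xi,\zeta)$ and regard (1) as the case of (2) without the variable $\zeta$. The problem is *monotone* if $r=0$ and *strongly monotone* if $r>0$. Norms are Euclidean, logarithms are binary, and $\log_+=\max\{0,\log\}$.

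**Assumption 1.** Each $f_i$ is convex in $\xi$ and concave in $\zeta$.

**Assumption 2.** If $r=0$, there is a solution $x^*$ with $\|x^*\|\le R$.

If $r>0$, then $x^*$ denotes the unique solution. Let $\mathbf T_i(x)=\partial_\xi f_i(x)\times(-\partial_\zeta f_i(x))$.

**Assumption 3.** For all $x$ and all $g\in\mathbf T_i(x)$, we have $\|g\|\le M_i$. The mean $\bar M=\frac1n\sum_iM_i$ is positive.

We call the profile *balanced* if $\max_iM_i\le\frac12\sum_iM_i$. Only the lower bound needs this condition. Some such condition is necessary, because a node holding the entire objective can solve the problem alone.

**Definition 1 (Gap function).** $G(x)=p(\xi,\zeta^*)-p(\xi^*,\zeta)$. For problem (1), this is $p(x)-p(x^*)$.

The goal is $\mathbb E\,G(x_o)\le\varepsilon$. To treat both cases together, put

$$R_\varepsilon=\begin{cases}R,&r=0,\\ \sqrt{\varepsilon/r},&r>0,\end{cases}\qquad A=\frac{\bar MR_\varepsilon}{\varepsilon}.$$

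Thus $R_\varepsilon/\varepsilon=1/\sqrt{r\varepsilon}$ in the strongly monotone case.

**Definition 2 (Entropic mean and its truncation).**

$$M_{\rm ent}=\frac1n\sum_iM_i\Big(1+\log_+\frac{M_i}{\bar M}\Big),\qquad M_{{\rm ent},\chi}=\frac1n\sum_iM_i\Big(1+\log_+\min\Big\{\frac{M_i}{\bar M},\frac n\chi\Big\}\Big).$$

**Remark 1.** Let $\pi_i=M_i/(n\bar M)$ and $\mathrm{KL}=\sum_i\pi_i\log(n\pi_i)$. Since $u\log(1/u)\le1$ on $[0,1]$,

$$\bar M(1+\mathrm{KL})\le M_{\rm ent}\le\bar M(2+\mathrm{KL}).$$

Jensen's inequality gives $\mathrm{KL}\le2\log(M_{\rm rms}/\bar M)$, where $M_{\rm rms}$ is the quadratic mean. Hence $M_{\rm ent}\le3M_{\rm rms}$. Finally, $M_i/\bar M\le n$, so $M_{{\rm ent},\chi}\ge M_{\rm ent}/2$ whenever $n\ge\chi^2$.

## 3 Stochastic decentralized setting

We use the network model of Divilkovskiy and Gasnikov (2026). Each round has its own set $\mathcal E$ of directed edges and its own gossip matrix $\mathbf W\in\mathbb R^{n\times n}$, which need not be symmetric.

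**Assumption 4.** There is $\chi\ge1$ such that, in every round:

1. $\mathbf W_{ij}=0$ if $i\ne j$ and $(j,i)\notin\mathcal E$;
2. $\mathbf W\mathbf 1=\mathbf W^\top\mathbf 1=0$;
3. $\|x-\mathbf Wx\|^2\le(1-1/\chi)\|x\|^2$ for all $x\perp\mathbf 1$.

**Definition 3 (Oracle).** A call by node $i$ at $x$ returns a vector $\tilde g_i(x)$. Conditionally on the past, its mean belongs to $\mathbf T_i(x)$ and its variance is at most $\sigma_i^2$. We write $\bar\sigma=\frac1n\sum_i\sigma_i$.

**Definition 4 (Algorithm).** The nodes know the parameters, including the profile, and may share random bits. Between rounds, each node calls its oracle at points determined by its history. In a round, it sends arbitrary messages along its outgoing edges and then receives the messages addressed to it. After a prescribed number of rounds, the output is any function of all the histories. All these maps are assumed measurable.

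## 4 Multirate reformulation and the Algorithm

Gossip reduces disagreement by a constant factor in $O(\chi)$ rounds. A node of relative weight $w$ therefore needs about $\chi\log w$ rounds to spread its contribution. We let each node work at its own period and charge it only for that period.

Set $w_i=1+M_i/\bar M$, so that $\frac1n\sum_iw_i=2$. Let $D_i$ be the smallest power of two that is at least $\max\{1,\log w_i\}$. Then

$$w_i\le2^{D_i},\qquad D_{\max}:=\max_iD_i\le2\log(n+1),\qquad H:=\frac1n\sum_iw_iD_i\le\frac{6M_{\rm ent}}{\bar M}.\tag{3}$$

For the last inequality, note that $w_iD_i\le2$ if $M_i\le\bar M$. Otherwise, $w_iD_i\le4(M_i/\bar M)(1+\log(M_i/\bar M))$.

A *step* consists of $\lceil7\chi\rceil$ rounds. For a period length $D$, period $k$ consists of steps $kD,\dots,(k+1)D-1$. Node $i$ supplies a vector $y_i^k$ for its $k$-th period. These vectors drive a virtual central sequence:

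$$x_t=\sum_D\omega_D\,\bar x_D^{\lfloor t/D\rfloor-3}-\frac18Y_t,\qquad Y_t=\frac1n\sum_iw_iy_i^{\lfloor t/D_i\rfloor},\qquad \omega_D=\frac1{2n}\sum_{i:D_i=D}w_i.\tag{4}$$

Here $\bar x_D^k$ is the mean of $x_t$ over period $k$, and $\sum_D\omega_D=1$. All quantities with negative indices are zero. The feedback to nodes of period $D$ is

$$o_D^k=\bar x_D^{k-3}+\frac1{10}\sum_{j\le k-3}\bar x_D^j.\tag{5}$$

No node knows these sequences exactly. Each node keeps its own copy of the following *registers*:

- one register for $Y$;
- for each $D$, a buffer $P_D$, the sum over the current period, the last three period means, and the sum of all completed period means.

There are $O(\log\log(4n))$ registers in total.

Let $R_0=R$ if $r=0$ and $R_0=\bar M/r$ if $r>0$. In the second case, the optimality condition gives $\|x^*\|\le R_0$. Let $\mathcal B$ be the ball of radius $2R_0$ around the origin.

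**Algorithm 1 (one stage).**

*Input:* points $c_i\in\mathcal B$, a multiple $S$ of $D_{\max}$, an integer $T\ge1$, and $\tau,\eta_1,\dots,\eta_n>0$.

Set $a_i=c_i$ and set all registers to zero. For $t=-D_{\max},\dots,S-1$:

1. For each $D$ dividing $t$, every node updates its period means, adds $P_D$ to $Y$, and clears $P_D$ and the current-period sum.
2. Every node $i$ with $t=(k-1)D_i$ for an integer $0\le k<S/D_i$ does the following.
   - It evaluates (5) from its registers, obtaining $\hat o_i^k$, and sets $v_i^k=\hat o_i^k-\frac1{10}\sum_{j\le k-3}u_i^j$.
   - It repeats the following update $D_iT$ times:
   $$a_i\leftarrow\arg\min_{a\in\mathcal B}\Big\{\langle\tilde g_i(a_i)+ra_i,a\rangle+\frac{\tau w_i}2\|a-c_i-v_i^k\|^2+\frac{\|a-a_i\|^2}{2\eta_i}\Big\}.$$
   - It defines $u_i^k$ as the mean of these new iterates minus $c_i$.
   - It sets $y_i^k=v_i^k-u_i^k$ and adds $w_i(y_i^k-y_i^{k-1})$ to its own $P_{D_i}$.
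3. Every node evaluates $x_t$ in (4) from its registers and adds the result to its current-period sums.
4. For $\lceil7\chi\rceil$ rounds, each register is multiplied across the network by the current matrix $\mathbf I-\mathbf W$.

*Output at node $i$:* the mean $\hat a_i$ of its $ST$ new iterates.

Gossip preserves averages, so the network averages of the registers satisfy (4) and (5) exactly.

The local loop is communication sliding (Lan, Lee, and Zhou 2020). Different update periods, combined with a mixture of proximal centers, appear in Zhang and Jaillet (2025) for a fixed communication structure. Gossiping increments is the idea of dynamic average consensus (Zhu and Martínez 2010). What we have to show is that delays of order $\log w_i$ control all the errors of time-varying gossip.

## 5 Optimal convergence rate

Throughout this section, Assumptions 1–4 hold and all implicit constants are universal.

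**Theorem 1 (Lower bound).** *Let $\chi\ge2$ and $n\ge16\chi$, let the profile be balanced, and let $A\ge10^7\log n$. There is a network satisfying Assumption 4 with the following property. For every bound on the number of oracle calls, there is a dimension in which any algorithm that respects this bound and achieves $\mathbb E\,G(x_o)\le\varepsilon$ on all instances of (1) needs*

$$\Omega\Big(\frac{\chi M_{{\rm ent},\chi}R_\varepsilon}{\varepsilon}\Big)\quad\text{communication rounds}.$$

*This holds even if the oracle is exact and the algorithm knows the whole network sequence.*

The proof is in Appendix A. Since (1) is a special case of (2), the bound also applies to saddle point problems.

**Theorem 2 (Upper bound).** *Let $A\ge\log^2n$. For every profile and every network satisfying Assumption 4, Algorithm 1 with restarts solves (1) and (2) using*

$$O\Big(\frac{\chi M_{\rm ent}R_\varepsilon}{\varepsilon}\Big)\quad\text{communication rounds}$$

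*and*

$$O\Big(\frac{(\bar M+\bar\sigma)^2R_\varepsilon^2}{\varepsilon^2}\Big)\quad\text{oracle calls per node}.$$

*Each message contains $O(\log\log(4n))$ vectors, and every node obtains a point with expected gap at most $\varepsilon$.*

The proof is in Appendices B and C. By Remark 1, the two communication bounds agree for $n\ge\chi^2$. For smaller networks, longer messages close the remaining gap.

**Corollary 1.** *Let $\chi\ge2$ and $n\ge16\chi$, let the profile be balanced, and let $A\ge10^7\log^2n$. With unrestricted messages and a dimension-independent bound on oracle calls, the optimal worst-case number of rounds for (1) and (2) is*

$$\Theta\Big(\frac{\chi M_{{\rm ent},\chi}R}{\varepsilon}\Big)\ \text{ if }r=0,\qquad\Theta\Big(\frac{\chi M_{{\rm ent},\chi}}{\sqrt{r\varepsilon}}\Big)\ \text{ if }r>0.$$

*If also $n\ge\chi^2$, then $M_{{\rm ent},\chi}$ can be replaced by $\bar M(1+\mathrm{KL})$.*

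The proof is in Appendix D.

## 6 Examples

Table 2 evaluates the different constants on four profiles, all balanced for large $n$.

**Table 2.** Orders of growth as $n\to\infty$.

| Profile | $\max_iM_i$ | $M_{\rm rms}$ | $M_{\rm ent}$ | $\bar M$ |
|---|---|---|---|---|
| $M_i=1$ | $1$ | $1$ | $1$ | $1$ |
| $M_i=(n/i)^{3/4}$ | $n^{3/4}$ | $n^{1/4}$ | $1$ | $1$ |
| $M_i=\sqrt n$ for $i\le\sqrt n$, otherwise $1$ | $\sqrt n$ | $n^{1/4}$ | $\log n$ | $1$ |
| $M_i=n/i$ | $n$ | $\sqrt n$ | $\log^2n$ | $\log n$ |

The first row recovers the known rate. In the other rows, Theorem 2 improves on both the maximum and the quadratic mean by a polynomial factor in $n$. In the last two rows, Theorem 1 shows that the arithmetic mean is unattainable.

## 7 Conclusion

For balanced profiles, small $\varepsilon$, $\chi\ge2$ and $n\ge\max\{16\chi,\chi^2\}$, the constant $M$ in the dimension-independent communication bounds of Divilkovskiy and Gasnikov (2026) can be lowered to $\bar M(1+\mathrm{KL})$ and no further. This holds for minimization and for saddle point problems, with or without strong monotonicity.

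We do not claim that the oracle bound is optimal. We also leave open whether the optimal number of rounds is attainable with a constant number of vectors per message.

## Appendix A. Proof of Theorem 1

We build on the alternating chain of Arjevani and Shamir (2015), the rotating star of Kovalev et al. (2021), and the random directions and flat regions of Woodworth and Srebro (2016). Yarmoshik and Klimenko (2026) obtained logarithmic delays by inserting rotating stars into an expander. We use a path of geometrically shrinking layers, which provides all scales of delay at once.

### A.1 The network

Let $h=\lfloor\chi\rfloor$ and $L=\lfloor\log(n/(8h))\rfloor\ge1$. Then $8h2^L\le n<16h2^L$.

For $1\le|j|\le L$, take a *data layer* $V_j$ and a *relay layer* $U_j$, each of size $h2^{L-|j|}$. These layers use fewer than $n/2$ nodes. The remaining nodes form the data layer $V_0$. Write $j'=j-\operatorname{sign}j$ and $C_j=V_j\cup U_j\cup V_{j'}$. Then

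$$|C_j|\le32|U_j|,\qquad |C_j|\le2|V_{j'}|.$$

Every node belongs to one or two of the sets $C_j$.

We first describe the network in smaller time units, called *ticks*. An *epoch* consists of $h$ ticks. Split each $U_j$ into $h$ equal parts, which serve in turn as its *hubs* during each epoch. At each tick, join every hub of $U_j$ to all other nodes of $C_j$.

Let $\Lambda_j$ be the Laplacian of these edges, and set $W=\frac12\sum_j\Lambda_j/|C_j|$.

**Lemma 1.** *We have $0\preceq W\preceq\mathbf I$, and $x^\top Wx\ge\|x\|^2/(10^4h)$ for $x\perp\mathbf 1$.*

*Proof.* Let $\mathbf P_C$ be the orthogonal projection onto the zero-sum vectors supported on $C$. If $C'$ consists of the non-hubs of $C_j$, then $\Lambda_j=|C_j|\mathbf P_{C_j}-|C'|\mathbf P_{C'}$. There are at least $|C_j|/(32h)$ hubs, so

$$\frac{\mathbf P_{C_j}}{32h}\preceq\frac{\Lambda_j}{|C_j|}\preceq\mathbf P_{C_j}.$$

This proves the first assertion.

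Put $E_j=x^\top\mathbf P_{C_j}x$ and $E=\sum_jE_j$. Shift $x$ by a constant so that its mean on $V_0$ is zero. This preserves each $E_j$ and does not decrease $\|x\|$.

Let $\mu_j$ be the mean of $x$ on $V_j$, and let $\beta_j=\sqrt{|V_j|}\,|\mu_j|$. Since $|C_j|\le2|V_{j'}|$,

$$\sum_{i\in C_j}(x_i-\mu_{j'})^2\le3E_j.$$

Consequently, $\beta_j\le\sqrt{3E_j}+\beta_{j'}/\sqrt2$, with $\beta_0=0$. The triangle inequality gives

$$\sum_j\beta_j^2\le\frac{3E}{(1-1/\sqrt2)^2}\le35E.$$

Hence $\|x\|^2\le\sum_j(6E_j+4\beta_{j'}^2)\le146E$. Finally, $x^\top Wx\ge E/(64h)$ and $64\cdot146<10^4$. ∎

One round of the actual network consists of $10^4$ ticks. Its matrix $\mathbf I-\mathbf W$ is the product of the corresponding matrices $\mathbf I-W$. Its edges join the pairs connected by a time-respecting path during these ticks.

Assumption 4 holds, because $e^{-2/h}\le e^{-2/\chi}\le1-1/\chi$ for $\chi\ge2$. By forwarding messages, any algorithm with $K$ rounds can be simulated in $10^4K$ ticks. We therefore work with ticks.

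### A.2 Placement of the nodes

A *configuration* consists of a cut index $z_0$ and weights $\kappa_i\in[0,M_i]$. Every node of positive weight lies in a data layer $V_z$ with $z\ne z_0$ and has a *scale* $b_i\le|z-z_0|$, which is a power of two.

We require that, at each scale $b$, the two sides of the cut have the same total weight $\kappa(b)$. The value of the configuration is

$$\Gamma=\frac1n\sum_bb\,\kappa(b).$$

**Lemma 2.** *The nodes can be placed so that some configuration has $\Gamma\ge M_{{\rm ent},\chi}/1216$.*

*Proof.* Order the nodes so that $M_1\ge\dots\ge M_n$, and put $\lambda_i=1+\log(n/\max\{i,h\})$. Since $M_i/\bar M\le n/i$,

$$nM_{{\rm ent},\chi}\le\sum_iM_i\lambda_i.$$

Let $m=h2^{L-1}>n/32$. Every nonnegative nonincreasing sequence $(\gamma_i)$ satisfies

$$\sum_{i=2}^n\gamma_i\le\frac{n-1}{2m}\sum_{i=2}^{2m+1}\gamma_i\le32\sum_{q=1}^m\gamma_{2q}.\tag{6}$$

For $q\le m$, put node $2q-1$ on the negative side and node $2q$ on the positive side, filling the data layers from the outside inward. Both nodes have depth at least

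$$\rho_q=L-\lceil\log_+(q/h)\rceil\ge1.$$

In the first configuration, take $z_0=0$. Give both nodes of pair $q$ the weight $M_{2q}$, and let their scale be the largest power of two not exceeding $\rho_q$. Since $\lambda_{2q}\le\rho_q+6\le14b_{2q}$, inequality (6) gives

$$\sum_{i\ge2}M_i\lambda_i\le448n\Gamma_1.$$

In the second configuration, take $z_0=-\lfloor L/2\rfloor$. Use node 1 on one side and nodes $2,4,\dots,2m$ on the other. Their common scale $b$ is the largest power of two not exceeding $\lceil L/2\rceil$.

By balance and (6), each side can receive total weight $M_1/32$. Since $\lambda_1\le L+5\le24b$, we get $M_1\lambda_1\le768n\Gamma_2$. The better of the two configurations proves the claim. ∎

Fix this configuration for the rest of the proof.

### A.3 The functions

Let $N$ be the largest power of two not exceeding $\Gamma R_\varepsilon/(32\varepsilon)$. Lemma 2 and the assumption on $A$ give $N\ge100L$. In particular, every scale divides $N$ and is at most $N/2$.

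Take $d=Nd_0$. For $1\le l\le N$, let $e_l$ be a uniformly random unit vector in the $l$-th block of $d_0$ coordinates, with all these vectors independent. Put $a=R_\varepsilon/\sqrt N$ and $\nu=a/(4N)$. Define the block means

$$X_{b,0}(x)=a,\qquad X_{b,s}(x)=\frac1b\sum_{s-b<l\le s}\langle e_l,x\rangle\quad(s=b,2b,\dots,N).$$

The *link* of scale $b$ at position $s\in\{0,b,\dots,N-b\}$ is

$$\psi_{b,s}(x)=\max\{0,\ |X_{b,s}(x)-X_{b,s+b}(x)|-\nu\}.$$

We split the links by the same rule at every scale:

$$F_b^-=\frac b{2\sqrt N}\sum_{s:\,3\nmid s}\psi_{b,s},\qquad F_b^+=\frac b{2\sqrt N}\sum_{s:\,3\mid s}\psi_{b,s}.$$

These functions are convex and nonnegative. They are 1-Lipschitz, since each block mean appears in at most two links and $\sum_l|\langle e_l,x\rangle|\le\sqrt N\|x\|$. They vanish at $x^\circ=a\sum_le_l$, which has norm $R_\varepsilon$.

A node of positive weight receives

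$$f_i(x)=\frac{\kappa_i}2\max\{F_{b_i}^{\pm}(x),\ 2(\|x\|-R_\varepsilon)\},$$

where the sign is its side of the cut. All other nodes receive zero. The oracle returns the subgradient of minimum norm.

Assumptions 1–3 hold, with $x^*=x^\circ$ if $r=0$. In both cases,

$$\min p\le p(x^\circ)\le\varepsilon/2.\tag{7}$$

If $\|x\|>3R_\varepsilon$, the second term in each maximum is strictly larger, because $F_b^\pm(x)\le\|x\|+R_\varepsilon$.

### A.4 The scales do not accelerate one another

Define the *stopping positions*

$$\mathcal Z_b^-=\{s\in b\mathbb Z:3\mid s\},\qquad\mathcal Z_b^+=\{s\in b\mathbb Z:3\nmid s\}.$$

The function $F_b^\pm$ has no link at a position in $\mathcal Z_b^\pm$. Thus, if $\phi\in\mathcal Z_b^\pm$ is nonnegative, each of its links involves only indices $l\le\phi$ or only indices $l>\phi$.

The two sides have disjoint stopping positions, but on each side the sets are nested: $\mathcal Z_{2b}^\pm\subset\mathcal Z_b^\pm$. This is a version of the classical one-third shift of dyadic grids.

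**Lemma 3.** *There are integers $\phi_t(z)$, for $t\ge0$ and $|z|\le L$, such that:*

1. $0\le\phi_t(z)\le3(t+4L)$;
2. $\phi_{t+1}(z)\ge\phi_t(\tilde z)$ *whenever* $|z-\tilde z|\le1$;
3. $\phi_t(z)$ *is a stopping position for every node of positive weight in* $V_z$.

*Proof.* For $\rho\ge1$, let $b$ be the largest power of two not exceeding $\rho$. Let $\operatorname{up}_\rho^\pm(s)$ be the smallest element of $\mathcal Z_b^\pm$ that is at least $s$. This map is nondecreasing in both $s$ and $\rho$, and its value lies in $[s,s+3\rho]$.

Set $\phi_t(z_0)=3(t+4L)$. For $1\le\rho\le2L$, set

$$\phi_t(z_0\pm\rho)=\max_{\rho\le\rho'\le2L}\operatorname{up}_{\rho'}^\pm\big(3(t+4L+\rho-2\rho')\big).$$

Each term is nonnegative and at most $3(t+4L+\rho-\rho')$, which proves property 1. Nestedness proves property 3.

For property 2, monotonicity in $t$ is clear. It remains to compare adjacent layers.

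- *Moving inward.* Passing from $(t,\rho+1)$ to $(t+1,\rho)$ preserves every term of the maximum and adds one more. A move into the cut layer is covered by property 1.
- *Moving outward.* Passing from $(t,\rho)$ to $(t+1,\rho+1)$ does not decrease the terms with $\rho'\ge\rho+1$. The remaining old term is at most $\operatorname{up}_{\rho+1}^\pm(3(t+4L-\rho))$, which is one of the new terms. This also covers $\rho=0$. ∎

### A.5 Completion of the proof

Suppose that $K\le10^{-5}hN$. The execution then meets at most $N/10+1$ epochs, which we number from 1. By Lemma 3 and $N\ge100L$, all relevant values of $\phi_t(z)$ are at most $N/2$.

Fix the random bits of the algorithm. Consider a *reference execution* in which a node of $V_z$, during epoch $t$, is answered using its function with all links at positions $s>\phi_t(z)$ removed. By property 3, this truncated function depends only on the vectors $e_l$ with $l\le\phi_t(z)$.

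We claim that, during epoch $t$:

- histories in $V_z$ depend only on the vectors with $l\le\phi_t(z)$;
- histories in $U_j$ depend only on the vectors with $l\le\max\{\phi_t(j),\phi_t(j')\}$.

We argue by induction on $t$. Until its turn as a hub, a relay node hears only from hubs of its own layer. Hence every message sent by a current hub of $U_j$ is determined by the histories of $U_j$ at the start of the epoch. By induction and property 2, this message depends only on indices at most $\min\{\phi_t(j),\phi_t(j')\}$. Data nodes hear only from current hubs, and nodes of $U_j$ hear only from $C_j$. This proves the claim.

Thus a query $x$ from $V_z$ in epoch $t$ is independent of every $e_l$ with $l>\phi_t(z)$. For each such $l$, Chebyshev's inequality gives

$$\mathbb P\big(\|x\|\le3R_\varepsilon,\ |\langle e_l,x\rangle|\ge\nu/2\big)\le\frac{36R_\varepsilon^2}{d_0\nu^2}.$$

The same estimate holds for the output and every $l>N/2$. The number of these events is bounded independently of $d_0$. Choose $d_0$ so large that, with probability at least $1/2$, none of them occurs.

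On that event, the truncated and true functions agree near every query. Indeed, either all removed links vanish nearby, or the norm term determines both maxima. The true and reference executions therefore coincide.

If $\|x_o\|\le3R_\varepsilon$, then $|X_{b,N}(x_o)|<\nu/2$. The triangle inequality along the chain gives

$$F_b^-(x_o)+F_b^+(x_o)\ge\frac b{2\sqrt N}\Big(a-\frac\nu2-N\nu\Big)\ge\frac{bR_\varepsilon}{4N}.$$

Summing over scales yields $p(x_o)\ge\Gamma R_\varepsilon/(8N)\ge4\varepsilon$. If $\|x_o\|>3R_\varepsilon$, the norm terms give the same bound.

Since $p\ge0$, inequality (7) implies $\mathbb E\,G(x_o)\ge2\varepsilon-\varepsilon/2>\varepsilon$. Averaging also over the algorithm's random bits, we find a fixed choice of $e_1,\dots,e_N$ on which it fails.

A successful algorithm therefore needs

$$K>10^{-5}hN=\Omega(\chi M_{{\rm ent},\chi}R_\varepsilon/\varepsilon).\qquad∎$$

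## Appendix B. Auxiliary lemmas

Consider one stage of Algorithm 1. For a family $\gamma=(\gamma_i^k)$ with $0\le k<S/D_i$, define the norm

$$[\gamma]^2=\frac1n\sum_iw_iD_i\sum_k\|\gamma_i^k\|^2.$$

Let $e_i^k=\hat o_i^k-o_{D_i}^k$ be the reading error, and let $\Delta_i^k=y_i^k-y_i^{k-1}$.

**Lemma 4.** *For every realization, $[e]\le[\Delta]/48$.*

*Proof.* Let $Q_t$ be the product of the matrices $\mathbf I-\mathbf W$ used in step $t$, and let $\Pi=\mathbf 1\mathbf 1^\top/n$. Assumption 4 gives

$$\|Q_{t-1}\cdots Q_{t-\ell}-\Pi\|\le e^{-7\ell/2}\le24^{-\ell}.$$

Write $\Delta_j(t)$ for the increment produced by node $j$ at step $t$, or zero if there is none. Apart from the insertion of these increments, the register updates are linear and identical at all nodes. They therefore commute with gossip.

The error of a reading made by node $i$ at step $t$ is consequently $\sum_\ell e_i^{(\ell)}(t)$, where

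$$e_i^{(\ell)}(t)=\sum_j(Q_{t-1}\cdots Q_{t-\ell}-\Pi)_{ij}\,\theta(t,\ell,D_i,D_j)\,w_j\Delta_j(t-\ell).\tag{8}$$

The scalar $\theta$ is the response of (5) to a unit jump in $Y$ at step $t_0=t-\ell+D_j$.

The reading uses $x_{t'}$ only for $t'<t-D_i$. Hence $\theta=0$ unless $\ell>D_i+D_j$, and in particular unless $\ell\ge3$.

By induction in (4), the response to the jump satisfies $|x_{t'}|\le(t'-t_0+1)/8$ for $t'\ge t_0$. Thus

$$|\theta|\le\ell/8+\ell^2/80\le\ell^2.$$

Fix $t$ and $\ell$. Only nodes of period less than $\ell$ contribute to (8). By (3), their weights are at most $2^\ell$, and they have at most $\ell$ distinct periods. Applying the matrix norm bound separately to each period of the reading node gives

$$\sum_iw_iD_i\|e_i^{(\ell)}(t)\|^2\le\ell\cdot\ell2^\ell\cdot24^{-2\ell}\ell^4\cdot2^\ell\sum_jw_jD_j\|\Delta_j(t-\ell)\|^2.$$

Summing over $t$ yields $[e^{(\ell)}]\le\ell^312^{-\ell}[\Delta]\le4^{-\ell}[\Delta]$. Finally, $\sum_{\ell\ge3}4^{-\ell}=1/48$. ∎

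Put $\alpha_i^k=u_i^k-\bar x_{D_i}^k$ and $s_i^k=\sum_{j\le k}\alpha_i^j$. Let $s_i$ be the last of these partial sums.

**Lemma 5.** *For every realization and every vector $z$,*

$$\frac1n\sum_iw_iD_i\sum_k\langle y_i^k,u_i^k-z\rangle\le6H\|z\|^2-\frac1{20n}\sum_iw_iD_i\|s_i\|^2.$$

*Proof.* Put $\delta_i^k=\bar x_{D_i}^k-\bar x_{D_i}^{k-3}$. Equation (4) says that

$$Y_t=\frac4n\sum_iw_i\big(\bar x_{D_i}^{\lfloor t/D_i\rfloor-3}-x_t\big).$$

Use the identity $2\langle v-x,x-z\rangle=\|v-z\|^2-\|x-z\|^2-\|x-v\|^2$. Apply Jensen's inequality within each period, and telescope with lag three. This gives

$$\frac1n\sum_iw_iD_i\sum_k\langle y_i^k,\bar x_{D_i}^k-z\rangle=\sum_{t=0}^{S-1}\langle Y_t,x_t-z\rangle\le6H\|z\|^2-2[\delta]^2.\tag{9}$$

The definitions also give

$$y_i^k=-\alpha_i^k-\delta_i^k+e_i^k-\tfrac1{10}s_i^{k-3}.\tag{10}$$

Since $\sum_k\langle s_i^{k-1},\alpha_i^k\rangle=\frac12\|s_i\|^2-\frac12\sum_k\|\alpha_i^k\|^2$, the Cauchy–Schwarz inequality implies

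$$\sum_k\langle s_i^{k-3},\alpha_i^k\rangle\ge\frac12\|s_i\|^2-\frac52\sum_k\|\alpha_i^k\|^2.$$

Take the inner product of (10) with $\alpha_i^k$. Applying $|\langle\gamma,\alpha\rangle|\le\|\gamma\|^2+\frac14\|\alpha\|^2$ to $\gamma=\delta_i^k$ and $\gamma=e_i^k$, we obtain

$$\frac1n\sum_iw_iD_i\sum_k\langle y_i^k,\alpha_i^k\rangle\le-\frac14[\alpha]^2+[\delta]^2+[e]^2-\frac1{20n}\sum_iw_iD_i\|s_i\|^2.\tag{11}$$

Taking differences in (10) gives $[\Delta]\le2.1[\alpha]+2[\delta]+2[e]$. Lemma 4 then implies $[e]\le([\alpha]+[\delta])/20$. In particular, $[e]^2\le\frac14[\alpha]^2+[\delta]^2$. Adding (9) and (11) proves the lemma. ∎

**Lemma 6.** *Suppose that $c$ is determined before the stage, $\mathbb E\|c-x^*\|^2\le\hat R^2$, and $\|c_i-c\|\le\varrho\le R_0$ for all $i$. Set*

$$B_i=4w_i\bar M+\sigma_i,\qquad\tau=\frac{5\bar M}{\hat R},\qquad\eta_i=\frac{\hat R}{B_i\sqrt{ST}}.$$

*Then $\bar a=\frac1n\sum_i\hat a_i$ satisfies*

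$$\mathbb E\,G(\bar a)\le\frac{66H\bar M\hat R}{S}+\frac{(8\bar M+\bar\sigma)\hat R}{\sqrt{ST}}+16\bar M\varrho.\tag{12}$$

*Proof.* For $x=(\xi,\zeta)$ and $x'=(\xi',\zeta')$, define

$$G_i(x,x')=f_i(\xi,\zeta')-f_i(\xi',\zeta)+\frac r2(\|x\|^2-\|x'\|^2).$$

Then $G(x)=\frac1n\sum_iG_i(x,x^*)$. Each $G_i$ is convex in its first argument and $2w_i\bar M$-Lipschitz in either argument on $\mathcal B$. For $x\in\mathcal B$ and $g\in\mathbf T_i(x)$,

$$G_i(x,x')\le\langle g+rx,x-x'\rangle,\qquad\|g+rx\|\le2w_i\bar M.\tag{13}$$

Put $z=x^*-c$ and $z_i=c_i+z$. Then $\|z_i-x^*\|\le\varrho$, so $z_i\in\mathcal B$. For a local update $a\to a^+$, the optimality condition gives

$$\begin{aligned}\langle\tilde g_i(a)+ra,a^+-z_i\rangle\le{}&\tau w_i\langle c_i+v_i^k-a^+,a^+-z_i\rangle\\&+\frac{\|a-z_i\|^2-\|a^+-z_i\|^2-\|a^+-a\|^2}{2\eta_i}.\end{aligned}$$

By unbiasedness, (13), and the Lipschitz bound, the expectation of the left side is at least

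$$\mathbb E\,G_i(a^+,z_i)-\mathbb E\big[(\|\tilde g_i(a)+ra\|+2w_i\bar M)\|a^+-a\|\big].$$

Young's inequality bounds the subtracted term by $\eta_iB_i^2/2+\mathbb E\|a^+-a\|^2/(2\eta_i)$.

Average over all $ST$ updates. The squared distances telescope. The inner product on the right is concave in $a^+$, so its mean over a period is at most $\langle y_i^k,u_i^k-z\rangle$. Therefore,

$$\mathbb E\,G_i(\hat a_i,z_i)\le\frac{\tau w_iD_i}{S}\mathbb E\sum_k\langle y_i^k,u_i^k-z\rangle+\frac{B_i\hat R}{\sqrt{ST}}.\tag{14}$$

Let $\hat x=\frac1S\sum_{t=0}^{S-1}x_t$. Then $\hat a_i=c_i+\hat x+D_is_i/S$. With $\gamma_i=\varrho+D_i\|s_i\|/S$, it follows that

$$\|\hat a_i-\bar a\|\le\gamma_i+\frac1n\sum_j\gamma_j.$$

The Lipschitz bounds, together with $w_i\ge1$ and $\frac1n\sum_iw_i=2$, now give

$$G(\bar a)\le\frac1n\sum_iG_i(\hat a_i,z_i)+16\bar M\varrho+\frac{6\bar M}{nS}\sum_iw_iD_i\|s_i\|.$$

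Insert (14), apply Lemma 5, and use $6\bar M\|s_i\|-\frac\tau{20}\|s_i\|^2\le180\bar M^2/\tau$. Since $6\tau\hat R^2+180\bar M^2/\tau=66\bar M\hat R$, we obtain (12). ∎

## Appendix C. Proof of Theorem 2

Put $\varrho=\varepsilon/(400\bar M)$. Since $A\ge1$, we have $\varrho\le R_0$ and $R_0/\varrho\le400A^2$.

We choose the radii and targets of the stages as follows.

- If $r=0$, run one stage with $\hat R_0=R$ and $\varepsilon_0=\varepsilon/2$.
- If $r>0$, use $\hat R_j=2^{-j}R_0$ and $\varepsilon_j=r\hat R_j^2/8$. Stop after the first stage with $\varepsilon_j\le\varepsilon/2$.

All targets are at least $\varepsilon/8$, so the last term of (12) is at most $\varepsilon_j/3$. Choose the smallest admissible $S_j$, and then the smallest $T_j$, that make each of the other two terms at most $\varepsilon_j/3$.

Start with $c_i=c=0$. After each stage, gossip the vectors $\hat a_i$ and project the results onto $\mathcal B$. These vectors start in $\mathcal B$, so $O(\log(2nA))$ steps bring every node within $\varrho$ of $\bar a$. Use the resulting points as the next inputs $c_i$, with $c=\bar a$.

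For $r>0$, we have $G(x)\ge\frac r2\|x-x^*\|^2$. Thus $\mathbb E\,G(\bar a)\le\varepsilon_j$ implies $\mathbb E\|\bar a-x^*\|^2\le\hat R_{j+1}^2$, and Lemma 6 applies inductively. After the last stage, in both cases, every node satisfies

$$\mathbb E\,G(c_i)\le\varepsilon/2+4\bar M\varrho\le\varepsilon.$$

There are $O(\log(2A))$ stages. The ratios $\hat R_j/\varepsilon_j$ grow geometrically up to $O(R_\varepsilon/\varepsilon)$. The total number of steps is therefore

$$O\big(HA+\log(2A)\log(2nA)\big)=O(HA),$$

where we used $\log n\le\sqrt A$. Multiplying by $\lceil7\chi\rceil$ and applying (3) gives the communication bound.

Each node makes

$$\sum_jS_jT_j\le\sum_j\Big(\frac{9(8\bar M+\bar\sigma)^2\hat R_j^2}{\varepsilon_j^2}+S_j\Big)$$

oracle calls. Since $H\le2D_{\max}=O(A)$, we have $\sum_jS_j=O(A^2)$. The oracle bound follows. ∎

## Appendix D. Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound, we supplement gossip with message forwarding.

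Suppose that $s<n$ nodes know a message, and that $s'$ nodes know it one round later. Apply $\mathbf I-\mathbf W$ to the indicator vector of the first set. The result has sum $s$ and is supported on the second set. Assumption 4 gives

$$\frac{s^2}{s'}\le\frac{s^2}n+\Big(1-\frac1\chi\Big)\Big(s-\frac{s^2}n\Big).$$

Since $s'$ is an integer, it follows that

$$s'\ge s+\max\Big\{1,\ \frac s\chi\Big(1-\frac sn\Big)\Big\}.$$

Thus reaching the first $\chi$ nodes and the last $\chi$ nodes takes $O(\chi)$ rounds. In between, the informed set grows geometrically or its complement shrinks geometrically. Every message therefore reaches all nodes within $D^*$ steps, for a power of two $D^*=O(\log(n/\chi))$.

Replace each $D_i$ by $\min\{D_i,D^*\}$. The calculation in (3) now gives $H=O(M_{{\rm ent},\chi}/\bar M)$.

Let the nodes forward all increments with their labels. Let them also gossip the increments of each step and each period length in a separate register. When forming $\hat o_i^k$, a node uses exact averages for increments older than $D^*$ steps and gossip estimates for the others.

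All terms of (8) with $\ell>D^*$ now vanish. A remaining nonzero term has $D_i+D_j<\ell\le D^*$, so neither period was reduced. Hence the bounds $w_i,w_j\le2^\ell$ used in Lemma 4 still hold. Lemmas 5 and 6 and Appendix C then apply unchanged, giving $O(\chi M_{{\rm ent},\chi}R_\varepsilon/\varepsilon)$ rounds.

The last assertion follows from Remark 1. ∎
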